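# Data Rate and Peak Error in Distributed Consensus of High Order Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Xie and Hong showed that between $m$ and $2m$ bits per step suffice for consensus of agents whose state matrix is a real Jordan block with $m$ identical pairs of poles on the unit circle. We determine the price of using fewer bits, over all deterministic protocols whose inputs leave the network average unchanged. First, a rate linear in $m$ is necessary for the estimation accuracy that their scheme guarantees. Second, let each of $N$ agents on a strongly connected graph broadcast one of $K$ symbols per step, and put $\rho=(2-1/N)m/\ln K$. Define the peak error as the larger of the worst disagreement and the worst error in decoding an agent's output from its own symbols. For fixed $N$ and frequency, as $\rho\to\infty$, the least peak error is $[(4/e+o(1))\rho/\ln\rho]^m$ for undisturbed agents starting in the unit cube. It is $[(2/\pi+o(1))\rho]^m$ for agents starting at rest under input disturbances bounded by one. Neither leading constant depends on the frequency or on the graph.

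## I. Introduction

Agents connected by digital links must agree on a trajectory while exchanging finitely many symbols per step. In the standard solution, each agent quantizes a scaled prediction error, from which its neighbors estimate its state. In this architecture one bit suffices for single integrators [2], two bits for double integrators [3], and $n$ bits for $n$-th order integrators [4]. Finite rates for general linear agents appear in [5], [6]. Qiu, Xie and Hong [1] treated a real Jordan block of order $2m$ with poles $e^{\pm\jmath\theta}$. Their sufficient rate lies between $m$ and $2m$ bits and increases with $|\cos\theta|$. They gave no lower bound.

It is not obvious that any lower bound should grow with $m$. The data rate theorem assigns zero rate to poles on the unit circle, whatever their multiplicity [7]. One-bit sigma-delta modulators exist for every order [8]. An et al. [9] obtain mean square consensus of controllable agents with one bit, after moving the poles by local feedback. However, the scheme of [1] provides more than convergence. For initial states in the unit cube, its output estimation error never exceeds $(1+\sqrt2)^{2m}$. We ask how much of this accuracy survives when the rate is reduced.

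For a single loop, the trade-off between rate and performance is surveyed in [7]. Finite-horizon reconstruction bounds are given in [10], and the stationary Gaussian case is treated in [11]. Constants of size $(cm)^m$ are familiar from sigma-delta modulation [8], and lower bounds for coarse quantization are given in [12]. We know of no result that determines the dependence of the best worst-case consensus error on the order.

In this paper we prove three results for deterministic protocols whose inputs sum to zero, as those of [1] do on undirected graphs.

1. For every order, frequency and graph, the estimation accuracy of [1] requires at least $(m-7)/54$ bits. At that accuracy, the rate of [1] can be improved by at most a constant factor.
2. On strongly connected graphs, for fixed $N$ and $\theta$ and rates $o(m)$, the least peak error caused by the initial states is $[(4/e+o(1))\rho/\ln\rho]^m$. The protocol attaining it also has an asymptotically optimal convergence exponent. Thus one bit gives exponential consensus at all large orders, but the peak is then $m^{(1-o(1))m}$.
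3. In the same regime, the least peak error caused by bounded input disturbances is $[(2/\pi+o(1))\rho]^m$.

The logarithm in the second result reflects a competition between the state coordinates. The error is largest near time $4m\rho/\ln\rho$, when about $2m/\ln\rho$ pairs of coordinates share the channel. The lower bounds pack a lattice of trajectories into the admissible set and use the rectangle property of communication protocols [13]. The upper bounds must realize each correction through a single real input, without losing a factor exponential in $m$. For this we plan a slow transition of a flat output, in the sense of [14].

Section II states the problem. Section III gives the lemmas and the first result, and Sections IV and V prove the two asymptotic laws. Section VI contains a numerical example and Section VII concludes. The lemmas are proved in the Appendix.

Throughout, $\|\cdot\|$ is the infinity norm, $\jmath=\sqrt{-1}$, $a^+=\max\{a,0\}$, and $\mathbf e_p$ is the $p$-th coordinate vector. The forward shift is $\mathsf S$, and $\nabla=\mathsf S-1$.

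## II. Problem Formulation

Consider $N\ge2$ agents
$$x^i(t+1)=Ax^i(t)+b\,(u_i(t)+w_i(t)),\qquad y_i(t)=x_{i1}(t),\tag{1}$$
where $x^i\in\mathbb R^{2m}$, $b=\mathbf e_{2m}$, and
$$A=\begin{bmatrix}Q&I_2&&\\&Q&\ddots&\\&&\ddots&I_2\\&&&Q\end{bmatrix},\qquad Q=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix},\qquad \sigma:=|\sin\theta|>0 .$$
The system is observable. The *data* of an agent are its initial state and its disturbance. We consider two classes of admissible data.

- **Case I** (the setting of [1]): $\|x^i(0)\|\le1$ and $w_i\equiv0$.
- **Case II:** $x^i(0)=0$ and $|w_i(t)|\le1$ for all $t$.

A *protocol* consists of arbitrary deterministic maps of the following kind. At time $t$, agent $i$ broadcasts to its out-neighbors a symbol $s_i(t)$ from an alphabet of size $K\ge2$. Silence counts as a symbol. The symbol depends on $y_i(0),\dots,y_i(t)$ and on the symbols received before $t$. The input $u_i(t)$ may also depend on the symbols received at $t$. A decoder forms an estimate $\hat y_i(t)$ from $s_i(0),\dots,s_i(t)$. For all admissible data we require
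$$\sum_{i=1}^Nu_i(t)=0,\qquad t\ge0.\tag{2}$$

Let $\bar x=\frac1N\sum_ix^i$. Taking suprema over the admissible data, define
$$\epsilon(t)=\sup\max_i|y_i(t)-\hat y_i(t)|,\qquad\delta(t)=\sup\max_i\|x^i(t)-\bar x(t)\|.$$
Put $E_\epsilon=\sup_t\epsilon(t)$ and $E_\delta=\sup_t\delta(t)$. The *peak error* is $\max\{E_\epsilon,E_\delta\}$. Its infimum over all protocols is denoted by $\Pi_{\rm I}$ in Case I and by $\Pi_{\rm II}$ in Case II.

**Remark 2.1.** Some condition such as (2) is needed. Otherwise every agent could regulate itself to the origin without communicating. The scheme of [1, Theorem 4.1] is a protocol in our sense, with $K\le4^m+1$. In Case I its initial scale can be taken as $p_0=2(1+\sqrt2)^{2m}$. Its quantizer does not saturate, so $E_\epsilon\le p_0/2=(1+\sqrt2)^{2m}$.

The following assumption is used only for the upper bounds.

**Assumption 2.1.** The communication graph is fixed, strongly connected and known to the designer.

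Define
$$\alpha=2-\frac1N,\qquad\rho=\frac{\alpha m}{\ln K},\qquad\ell=\ln\rho .$$
In Sections IV and V, $\rho$ exceeds a threshold depending only on $N$ and $\theta$. The constants in $O(\cdot)$ also depend only on $N$ and $\theta$. Since $\rho<3m$, we have $\ell^3\ln m=o(m)$ as $\rho\to\infty$.

We use the complex coordinates $\zeta_j=x_{2j+1}+\jmath x_{2j+2}$, $0\le j<m$, of a state $x$. With $\lambda=e^{-\jmath\theta}$, system (1) becomes
$$(\mathsf S-\lambda)\zeta_j=\zeta_{j+1},\qquad\zeta_m:=\jmath(u+w),\qquad y=\operatorname{Re}\zeta_0.\tag{3}$$
For a complex sequence $f$, let $X[f](t)$ be the state with $\zeta_j=\lambda^{t+j}\nabla^jf(t)$. Every trajectory equals $X[f]$ with $f=\lambda^{-t}\zeta_0$, and then $|\nabla^mf|=|u+w|$. For a free trajectory, $f$ is the polynomial
$$P(t)=\sum_{j=0}^{m-1}\lambda^{-j}\zeta_j(0)\binom tj,\qquad\text{and}\qquad y(t)=\operatorname{Re}\big(\lambda^tP(t)\big).\tag{4}$$

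## III. A Lower Bound for Every Order

### A. Lemmas

For data $\xi$ of one agent, let $y^\xi$ be the output under zero control. It is linear in $\xi$.

**Lemma 3.1.** Fix a protocol, a time $T$, and a finite set $\mathcal Z$ of admissible data.

1. Suppose that any two distinct $\xi,\xi'\in\mathcal Z$ satisfy $|y^{\xi-\xi'}(t)|>4\min\{\epsilon(t),\delta(t)\}$ for some $t\le T$. Then $|\mathcal Z|\le K^{T+1}$.
2. Suppose that $\mathcal Z$ lies in an additive group, each nonzero element $\xi$ of which satisfies $|y^\xi(t)|>4N\max\{\epsilon(t),\delta(t)\}$ for some $t\le T$. Then $|\mathcal Z|^\alpha\le K^{T+1}$, that is, $\ln|\mathcal Z|\le m(T+1)/\rho$.

The next two lemmas provide the communication and the control for both constructions.

**Lemma 3.2.** Let Assumption 2.1 hold and let $n$ be a positive integer. Suppose that, for each $\nu\ge1$, agent $i$ knows a number $c_i(\nu)$ by time $2m+\alpha n\nu$. Suppose also that the sum of these numbers over any given set of agents lies in a known set of at most $K^n$ values. Then there is a fixed schedule under which every agent broadcasts $\sum_ic_i(\nu)$ before time $2m+\alpha n\nu+4N^2n$.

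**Lemma 3.3.** Let $h\ge7/\sigma$ be an integer, $\mu=2/h$ and $H=2mh$. For each integer $t_0\ge0$ there is a real-linear map from complex polynomials $P$ of degree less than $m$ to real inputs supported in $[t_0,t_0+H)$, whose response $\psi$ from rest has two properties.

1. $\psi(t)=X[P](t)$ for $t\ge t_0+H$.
2. If $|\nabla^iP(t)|\le V\mu^i$ for all $i\ge0$ and all integers $t\in[t_0,t_0+H]$, then $\|\psi(t)\|\le2Ve^{2\mu m/\sigma}$ on this interval.

### B. Necessity of a linear data rate

**Theorem 3.1.** In Case I, every protocol on every graph satisfies, for all integers $1\le k\le m$ and $q\ge1$,
$$\min\{E_\epsilon,E_\delta\}\ge\tfrac18\,q^{\,m-(k+1)/2}K^{-qm/k}.\tag{5}$$
Consequently, for each fixed $C\ge1$, keeping either error below $C^m$ requires $\log_2K=\Omega(m)$. In particular,
$$E_\epsilon\le(1+\sqrt2)^{2m}\quad\Longrightarrow\quad\log_2K\ge\frac{m-7}{54}.$$

*Proof.* 1) A determinant. Put $j_0=m-k$ and consider initial states with $\zeta_j=0$ for $j<j_0$. By (4), the outputs at the times $qa$, $j_0\le a<m$, form the vector $\operatorname{Re}(M\zeta)$, where
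$$M=\Big(\lambda^{qa-j}\binom{qa}j\Big)_{j_0\le a,j<m}.$$
The identity $\binom tj=\binom t{j_0}\binom{t-j_0}{j-j_0}/\binom j{j_0}$ and the Vandermonde formula give
$$|\det M|=q^{k(k-1)/2}\prod_{a=j_0}^{m-1}\frac{\binom{qa}{j_0}}{\binom a{j_0}}\ge q^{k(k-1)/2+kj_0}=q^{k(m-(k+1)/2)}.$$
Split each column of $M$ into its real and imaginary parts. One of the $2^k$ resulting real determinants has modulus at least $2^{-k}|\det M|$. Hence some $k$ real coordinates of the initial state are mapped to these outputs by a matrix $Y$ with $|\det Y|\ge2^{-k}|\det M|$. Set all other coordinates to zero.

2) Packing. Let $E>\min\{E_\epsilon,E_\delta\}$ be finite. Choose a maximal set $\mathcal Z\subset[-1,1]^k$ whose images under $Y$ are more than $4E$ apart. Cubes of side $8E$ centered at these images cover $Y[-1,1]^k$. Therefore $|\mathcal Z|(8E)^k\ge|\det M|$. Part 1 of Lemma 3.1, with $T=q(m-1)$, gives $|\mathcal Z|\le K^{qm}$. This proves (5).

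3) Data rate. If either error is at most $C^m$, take $k=m$ and $q=\lceil eC^2\rceil$. Then $q\ln K\ge m/2-\ln(8\sqrt q)$. For the last assertion take $k=\lceil m/2\rceil$ and $q=27$, which gives
$$54\log_2K\ge\tfrac34(m-1)\log_227-2m\log_2(1+\sqrt2)-3\ge m-7.\qquad\blacksquare$$

## IV. Uncertain Initial States

This section treats Case I. Here and in Section V, Lemma 3.3 is used with $h=\lceil\ell\rceil$. Thus $H=O(m\ell)$ and $e^{2\mu m/\sigma}=e^{O(m/\ell)}$.

### A. Encoding-decoding scheme and distributed control law

Let $n=\lceil\rho/\ell\rceil$ and $D=\lfloor K^n/N\rfloor$. Since $n\ln K=\alpha nm/\rho$,
$$\ln D=\Theta(m/\ell),\qquad\alpha n\le\Big(1+\frac1\ell\Big)\frac\rho m\ln D.\tag{6}$$
No input is applied before time $2m$. By then agent $i$ has computed $x^i(0)$ from its outputs. It expands each coordinate as
$$x_{ip}(0)=\sum_{d\ge1}c_{ipd}D^{-d},\qquad c_{ipd}\in\{1-D,3-D,\dots,D-1\}.$$
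Coordinate $p$ belongs to $\zeta_j$ with $j=\lfloor(p-1)/2\rfloor$. Give the pair $(p,d)$ the key
$$\kappa=d\ln D+(m-1-j)\ell',\qquad\ell'=\ln\frac{\rho}{4\ell}.\tag{7}$$
List all pairs in order of nondecreasing key. Write $p_\nu,d_\nu,j_\nu,\kappa_\nu$ for the parameters of the $\nu$-th pair, and $c_i(\nu)$ for the corresponding digit of agent $i$.

A sum of digits over a given set of agents takes at most $ND\le K^n$ values, so Lemma 3.2 applies. Put
$$t_\nu=2m+\lceil\alpha n\nu\rceil+4N^2n+H.$$
Before time $t_\nu-H$, the mean digit $\bar c(\nu)=\frac1N\sum_ic_i(\nu)$ can be read from the symbols of any one agent.

Apply Lemma 3.3 with $t_0=t_\nu-H$ to the polynomial (4) of the initial state $\mathbf e_{p_\nu}$. Call the resulting input $u^{(\nu)}$ and its response $\psi_\nu$. The control law and the decoder are
$$u_i=\sum_\nu\big(\bar c(\nu)-c_i(\nu)\big)D^{-d_\nu}u^{(\nu)},\qquad\hat x=\sum_\nu\bar c(\nu)D^{-d_\nu}\psi_\nu,\tag{8}$$
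with $\hat y_i$ the first entry of $\hat x$. Both are causal, and (2) holds.

### B. Peak error and convergence rate

The lower bound uses the following separation estimate.

**Lemma 4.1.** Let $k=\lceil2m/\ell\rceil$, $q=\lceil\rho/\ell\rceil$, $T_0=\lceil2\rho k\rceil$ and $T=T_0+(q+2)k$. Suppose that $m-k\le j<m$ and that the initial state $\xi$ has $\zeta_0=\dots=\zeta_{j-1}=0$. Then
$$\max_{0\le t\le T}|y^\xi(t)|\ge\frac{|\zeta_j|}\Gamma\binom{T_0}j,\qquad\Gamma=\Big(\frac{8eT}{qk\sigma^2}\Big)^k=e^{O(m\ln\ell/\ell)}.$$

**Theorem 4.1.** Let Assumption 2.1 hold and let $\rho$ be sufficiently large in terms of $N$ and $\theta$. Then
$$\boxed{\ \Pi_{\rm I}^{1/m}=\frac{4\rho}{e\ln\rho}\Big(1+O\Big(\frac{\ln\ln\rho}{\ln\rho}\Big)\Big).\ }\tag{9}$$
Protocol (8) attains the upper bound. It also satisfies $\epsilon(t),\delta(t)\le C_0\gamma^t$, where $C_0$ is independent of $t$ and $\gamma=\exp(-\frac{1-1/\ell}{2\rho})$. No protocol satisfies such a bound with $0<\gamma<\exp(-\frac1{2\rho})$.

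*Proof.* 1) Lower bound. Let a protocol have peak error at most $E$, where $0<E<\infty$. With the parameters of Lemma 4.1, put $g_j=5NE\Gamma/\binom{T_0}j$. Consider the lattice of initial states with
$$\zeta_j=0\quad(j<m-k),\qquad\zeta_j\in g_j(\mathbb Z+\jmath\mathbb Z)\quad(m-k\le j<m).$$
Apply Lemma 4.1 to the first nonzero $\zeta_j$ of a nonzero lattice point. Its output reaches $5NE$ in modulus by time $T$.

The interval $[-1,1]$ contains at least $1/g$ multiples of any $g>0$. So the lattice has at least $\prod_jg_j^{-2}$ admissible points. Part 2 of Lemma 3.1 yields
$$\ln(5NE\Gamma)\ge\frac1k\sum_{j=m-k}^{m-1}\ln\binom{T_0}j-\frac{m(T+1)}{2\rho k}.\tag{10}$$
The subtracted term is $m+O(m/\ell)$. Since $j!\le em(m/e)^j$ and $T_0\ge4m\rho/\ell$,
$$\ln\binom{T_0}j\ge j\ln\frac{e(T_0-m)}m-\ln(em)\ge j\ln\frac{4e\rho}\ell-O(m/\ell).$$
The mean of $j$ in (10) is at least $m-m/\ell-1$, and $0\le\ln(4e\rho/\ell)\le\ell$. Hence
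$$\ln E\ge m\ln\frac{4e\rho}\ell-2m-O\Big(\frac{m\ln\ell}\ell\Big),$$
which is the lower bound in (9).

2) Error of the protocol. By (8),
$$x^i(t)-\hat x(t)=\sum_\nu c_i(\nu)D^{-d_\nu}\big(A^t\mathbf e_{p_\nu}-\psi_\nu(t)\big).$$
The $\nu$-th term vanishes for $t\ge t_\nu$. The polynomial of $\mathbf e_{p_\nu}$ is $\binom t{j_\nu}$ times a number of modulus one. For $0\le t\le t_\nu$, its $i$-th difference therefore has modulus at most $(t_\nu^{j_\nu}/j_\nu!)(m/t_\nu)^i$. Also $m/t_\nu\le m/H\le\mu$. Since $\hat x$ is common to all agents, Lemma 3.3 gives
$$\epsilon(t),\,\delta(t)\le6De^{2\mu m/\sigma}\sum_{\nu:\,t_\nu>t}D^{-d_\nu}\frac{t_\nu^{j_\nu}}{j_\nu!}.\tag{11}$$
The factor before the sum is $e^{O(m/\ell)}$.

3) Peak. Counting the pairs with key at most $\kappa_\nu$ gives
$$\nu\ln D\le2\sum_{i=0}^{m-1}(\kappa_\nu-i\ell')^+\le\min\Big\{\frac{(\kappa_\nu+\ell')^2}{\ell'},\ 2m\kappa_\nu\Big\}.$$
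By (6),
$$t_\nu\le\Big(1+\frac1\ell\Big)\frac\rho m\min\Big\{\frac{(\kappa_\nu+\ell')^2}{\ell'},\ 2m\kappa_\nu\Big\}+O(m\ell).\tag{12}$$
Put $v_\nu=\max\{1/2,\kappa_\nu/m\}$. The first entry of the minimum shows that $t_\nu\le m\beta v_\nu^2$ for a number $\beta$, independent of $\nu$, with
$$\frac\rho\ell\le\beta\le\frac\rho\ell\Big(1+O\Big(\frac{\ln\ell}\ell\Big)\Big).$$
We have $1\le e^{\ell'}\le\beta v_\nu^2$ and $m^j/j!\le e^m$. Thus (7) gives
$$D^{-d_\nu}\frac{t_\nu^{j_\nu}}{j_\nu!}\le e^{-\kappa_\nu}(e\beta v_\nu^2)^m\le e^{-\kappa_\nu/\ell}\Big(\frac{4\beta}{e(1-1/\ell)^2}\Big)^m.\tag{13}$$
For the second inequality, use $v^2e^{-cv}\le4/(ec)^2$ with $c=1-1/\ell$ when $v_\nu=\kappa_\nu/m$, and use $1/2<2/e$ otherwise.

Finally, $\sum_\nu e^{-\kappa_\nu/\ell}\le2m\sum_{d\ge1}D^{-d/\ell}\le2m$. Substituting (13) in (11) proves the upper bound in (9).

4) Convergence rate. In this step, constants may depend on everything except time. By the second entry in (12), $t_\nu>t$ implies
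$$\kappa_\nu\ge\frac t{2\rho(1+1/\ell)}-C_1.$$
By (13), the $\nu$-th term of (11) is at most $C_2(1+\kappa_\nu)^{2m}e^{-\kappa_\nu}$. Each unit interval contains at most $2m$ keys. Since $1-1/\ell<1/(1+1/\ell)$, summation gives the stated rate.

For the converse we adapt the volume argument for a single loop [16]. Suppose that $\epsilon(t),\delta(t)\le C_0\gamma^t$. The system is observable and $\|A^{-t}\|\le C_3t^{m-1}$ for $t\ge1$. Hence, for some $c>0$ and all $T\ge2m$,
$$\max_{T-2m<t\le T}|y^\xi(t)|\ge cT^{-m}\|\xi\|.$$
Part 2 of Lemma 3.1 therefore applies to the lattice $g\mathbb Z^{2m}$ with $g=C_4T^m\gamma^T$ and $C_4$ large. It gives $2\ln(1/g)\le(T+1)/\rho$. Letting $T\to\infty$ gives $\ln(1/\gamma)\le1/(2\rho)$. $\blacksquare$

**Remark 4.1.** Formula (9) is uniform in $m$ and $K$. It covers all rates from one bit up to a small constant multiple of $m$ bits. At the upper end of this range, both errors are at most exponential in $m$. Together with Theorem 3.1, this shows that a peak error $e^{O(m)}$ is achievable exactly when the rate is $\Omega(m)$.

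## V. Bounded Disturbances

We now treat Case II, in which new uncertainty enters at every step.

### A. Encoding-decoding scheme and distributed control law

Set
$$n=N\lceil\rho/\ell\rceil,\qquad\tau=\alpha n,\qquad E_0=\Big(\frac{2\rho}{\pi(1-1/\ell)}\Big)^m,\qquad a=\tau E_0^{-1/m}.$$
Then $\tau$ is an integer and $a=O(1/\ell)$. Let $X[f_i]$ be the response of agent $i$ to $w_i$ alone, extended by zero to negative times. Thus $|\nabla^mf_i|\le1$. By (3), the transfer function from $w_i$ to $y_i$ is
$$G(z)=\frac\jmath2\big[(z-\lambda)^{-m}-(z-\bar\lambda)^{-m}\big],\tag{14}$$
which has relative degree $m+1$. The agent knows its initial state and its inputs, so it can recover $w_i$ with delay $m+1$. In particular, it knows the sample $F_i(\nu)=f_i(\tau\nu)$ by time $\tau\nu+2m$.

The samples are encoded predictively, as in [1], but with a Butterworth predictor in place of the deadbeat one. By spectral factorization there are $\Omega>0$ and a real polynomial $B$ of degree $m$, with $B(0)=1$ and no zeros in the closed unit disc, such that
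$$\Omega^2|B(z)|^2=|1-z|^{2m}+a^{2m},\qquad|z|=1.\tag{15}$$
Define sequences $c_i$ and $\hat F_i$, vanishing for $\nu\le0$, by
$$(1-\mathsf S^{-1})^m\hat F_i=E_0B(\mathsf S^{-1})c_i.\tag{16}$$
Here $\hat F_i(\nu)$ equals $E_0c_i(\nu)$ plus earlier terms. We can therefore choose $c_i(\nu)\in\mathbb Z+\jmath\mathbb Z$ so that $|\hat F_i(\nu)-F_i(\nu)|\le E_0$.

**Lemma 5.1.** The sum of the $c_i(\nu)$ over any set of agents lies in a fixed set of at most $K^n$ values.

Apply Lemma 3.2, and note that $2m+4N^2n\le H$. By linearity of (16), the mean $\tilde F(\nu)=\frac1N\sum_i\hat F_i(\nu)$ can be read from the symbols of any one agent before time $\tau\nu+H$.

Given a sequence $\hat F$ vanishing for $\nu\le0$, define an input $\mathsf U[\hat F]$ as follows. Put $W=m\lceil\sqrt\ell\,\rceil$. Let $P_k$ be the least squares polynomial of degree less than $m$ for the last $W+1$ points $(\tau\nu,\hat F(\nu))$ with $\tau\nu\le(k-1)H$. On $[kH,(k+1)H)$, for $k\ge0$, apply the input of Lemma 3.3 for $P_k-P_{k-1}$. Let $\mathsf R[\hat F]$ be the response from rest. Both $\mathsf U$ and $\mathsf R$ are real-linear.

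The control law and the decoder are
$$u_i=\mathsf U[\tilde F-\hat F_i],\qquad\hat x=\mathsf R[\tilde F],\tag{17}$$
with $\hat y_i$ the first entry of $\hat x$. They are causal and satisfy (2).

**Lemma 5.2.** For all $i$ and $t$, $\ \|X[f_i](t)-\mathsf R[\hat F_i](t)\|\le E_0e^{O(m/\sqrt\ell)}$.

### B. Peak error

**Theorem 5.1.** Let Assumption 2.1 hold and let $\rho$ be sufficiently large in terms of $N$ and $\theta$. Then
$$\boxed{\ \Pi_{\rm II}^{1/m}=\frac{2\rho}\pi\Big(1+O\Big(\frac1{\sqrt{\ln\rho}}\Big)\Big).\ }\tag{18}$$

*Proof.* 1) Upper bound. Under (17), $x^i-\hat x=X[f_i]-\mathsf R[\hat F_i]$. Since $\hat x$ is common to all agents, Lemma 5.2 bounds both errors as required.

2) Resonant disturbances. Let $k=m^2$ and $T=\lceil2\rho k\rceil$. Let $z_1,\dots,z_k$ be the $T$-th roots of unity other than $\lambda$ that are nearest to $\lambda$, in order of distance. Then
$$|z_l-\lambda|\le\pi(l+1)/T\le\sigma/2.$$
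These roots lie in the same open half-plane as $\lambda$, upper or lower, and $|z_l-\bar\lambda|\ge2|z_l-\lambda|$. By (14),
$$|G(z_l)|\ge G_l:=\frac14\Big(\frac T{\pi(l+1)}\Big)^m.$$

Consider the real disturbances supported on $[0,T)$ that are linear combinations there of $z_r^t$ and $\bar z_r^t$, $r\le l$. Let $\mathcal W_l$ be the subspace of those that return the state to zero at time $T$. Its dimension is at least $2(l-m)$. For $w\in\mathcal W_l$ the trajectory extends periodically, so Parseval's identity gives $\|y\|_2\ge G_l\|w\|_2$ on $[0,T)$.

Order the singular values of $w\mapsto y$ on $\mathcal W_k$ decreasingly. By the min-max principle, those numbered $2(l-m)-1$ and $2(l-m)$ are at least $G_l$, for $m<l\le k$.

3) Packing. Let a protocol have peak error at most $E$, where $0<E<\infty$. For each $l$, scale the two corresponding unit right singular vectors by $5NE\sqrt T/G_l$, and take the lattice that all these vectors generate. Each nonzero lattice point has $\|y\|_2\ge5NE\sqrt T$. Its output thus reaches $5NE$ in modulus before time $T$.

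A lattice point is admissible if its coordinates in the unit singular vectors have modulus at most $T^{-1/2}$, because then $\|w\|_2^2\le2k/T\le1$. There are at least $\prod_{l=m+1}^k(G_l/(5NET))^2$ such points. Part 2 of Lemma 3.1 and Stirling's formula give
$$\ln(20NET)\ge\frac m{k-m}\sum_{l=m+1}^k\ln\frac T{\pi(l+1)}-\frac{m(T+1)}{2\rho(k-m)}\ge m\ln\frac{2e\rho}\pi-m-O(\ln m).$$
Since $\ln T=O(\ln m)$, the lower bound follows. $\blacksquare$

**Remark 5.1.** The constant $2/\pi$ is the one suggested by reverse water-filling [15] for a Gaussian source with spectrum $|G|^2$, coded at $m/\rho$ nats per step. Theorem 5.1 attains it causally, in the worst case, and through the single input of each agent.

The factor $2-1/N$ is the cost of making each agent's output decodable from its own symbols. Dropping this requirement changes the base of the power by at most that factor, asymptotically.

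**Corollary 5.1.** Put $\alpha=1$, so that $\rho=m/\ln K$, and let $\rho$ be sufficiently large. On every graph, the lower bounds in (9) and (18) hold for $\min\{E_\epsilon,E_\delta\}$. If some agent has two-way links to all the others, the upper bounds hold for $E_\delta$.

*Proof.* For the lower bounds, use part 1 of Lemma 3.1 in place of part 2. For the upper bounds, use rounds of $n$ steps, with round $\nu$ starting at time $2m+n\nu$. The other agents send $c_i(\nu)$ in round $\nu$, and the central agent sends the total in round $\nu+1$. All agents then know the total by the deadline of Lemma 3.2 with $\alpha=1$. This is all that the control laws and the disagreement estimates use. $\blacksquare$

## VI. Numerical Example

Take Case I with $K=2$, and choose $q=k$ in (5). Both errors of every one-bit protocol then have binary logarithm at least $(m-\frac{k+1}2)\log_2k-m-3$. The table compares this bound with the guarantee of [1].

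| $m$ | $k$ | Any one-bit protocol: $\log_2E_\epsilon\ge$ | Scheme of [1]: $\log_2E_\epsilon\le$ |
|---|---|---|---|
| 10 | 6 | 3.8 | 25.5 |
| 20 | 12 | 25.3 | 50.9 |
| 50 | 25 | 118.8 | 127.2 |
| 100 | 50 | 317.4 | 254.4 |

Already at $m=20$, one bit forces a worst-case disagreement above $4\times10^7$. The bound overtakes the guarantee of [1] only at high orders. By Theorem 3.1, one bit cannot meet that guarantee for any $m\ge62$.

## VII. Concluding Remarks

For deterministic protocols that preserve the average, the data rate of [1] has the optimal order at its own estimation accuracy. For rates $o(m)$ on strongly connected graphs, we determined the $m$-th root of the least peak error asymptotically, both for uncertain initial states and for bounded disturbances. The frequency enters only the error terms.

We have not determined the best constant when $\rho$ is bounded, which is the regime of [1], and the frequency may matter there. Our protocols use knowledge of the graph, a common schedule and exact arithmetic. It remains open whether a static neighbor-based control law can attain the same peaks.

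## Appendix

*Proof of Lemma 3.1.* 1) Call the list of all symbols up to time $T$ the transcript. Suppose that $(\xi_v)$ and $(\xi_v')$ in $\mathcal Z^N$ give the same transcript, and replace $\xi_i$ by $\xi_i'$ in the first tuple. An agent's symbol is determined by its own data and the earlier symbols. By induction on time, the transcript is unchanged.

Every agent $v\ne i$ therefore applies the same inputs up to time $T$. By (2), so does agent $i$. Thus the replacement changes $y_i-\hat y_i$ by $y^{\xi_i'-\xi_i}$. It changes the first entry of $x^i-\bar x$ by $(1-1/N)y^{\xi_i'-\xi_i}$. It follows that
$$|y^{\xi_i'-\xi_i}(t)|\le\min\{2\epsilon(t),4\delta(t)\},\qquad t\le T,$$
so $\xi_i'=\xi_i$. The transcript hence determines the tuple, and $|\mathcal Z|^N\le K^{N(T+1)}$.

2) The hypothesis of part 1 holds, so the transcript again determines the tuple. Let $\Sigma=\sum_v\xi_v$. By (2), the mean output is $y^\Sigma/N$, and it lies within $\epsilon(t)+\delta(t)$ of $\hat y_i(t)$. If two tuples give the same symbol sequence of agent $i$, then $|y^{\Sigma-\Sigma'}(t)|\le2N(\epsilon(t)+\delta(t))$ for $t\le T$. Hence $\Sigma=\Sigma'$.

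Let $a_\Sigma$ be the number of tuples with sum $\Sigma$. Let $a_{i,\Sigma}$ be the number of symbol sequences of agent $i$ that these tuples produce. We have shown that
$$a_\Sigma\le\prod_ia_{i,\Sigma},\qquad\sum_\Sigma a_{i,\Sigma}\le K^{T+1}.$$
Also $a_\Sigma\le|\mathcal Z|^{N-1}$ and $\sum_\Sigma a_\Sigma=|\mathcal Z|^N$. By the arithmetic-geometric mean inequality,
$$K^{T+1}\ge\sum_\Sigma a_\Sigma^{1/N}\ge|\mathcal Z|^{-(N-1)^2/N}\sum_\Sigma a_\Sigma=|\mathcal Z|^{2-1/N}.\qquad\blacksquare$$

*Proof of Lemma 3.2.* A partial sum can be sent as one message of $n$ symbols. For each agent, fix a spanning in-tree and a spanning out-tree rooted at it. A sum is computed in $2N-1$ phases, with one message in each. In the first $N-1$ phases, the non-root agents send their subtree sums, in order of decreasing depth in the in-tree. In the last $N$ phases, all agents send the total, in order of increasing depth in the out-tree. The root speaks once and every other agent twice.

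Use rounds of $(2N-1)n$ steps, with round $r$ starting at time $2m+r(2N-1)n$. Give index $\nu$ the root $\nu$ modulo $N$. Run its phases in consecutive rounds, beginning with round $\lceil\nu/N\rceil$. This round starts no earlier than $2m+\alpha n\nu$.

In any round there is at most one index for each pair of root and phase. An agent thus has at most $1+2(N-1)=2N-1$ messages to send, and these fit in the round. Index $\nu$ is finished before time
$$2m+(\lceil\nu/N\rceil+2N-1)(2N-1)n\le2m+\alpha n\nu+4N^2n.\qquad\blacksquare$$

*Proof of Lemma 3.3.* Put $\omega=\lambda-\bar\lambda$, so that $|\omega|=2\sigma$. Let $\chi$ be the unit step at $t_0+2m$, convolved $2m$ times with the uniform distribution on $\{0,\dots,h-1\}$. Then $\chi=0$ before $t_0+2m$, and $\chi=1$ from $t_0+H$ on. The difference of one uniform kernel has $\ell_1$ norm $\mu$, so $|\nabla^i\chi|\le\mu^i$ for $i\le2m$.

Define
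$$\tilde P=-\jmath(\omega+\lambda\nabla)^{-m}P,\qquad F=\chi\tilde P,\qquad\eta(t)=2\operatorname{Re}(\lambda^tF(t)).$$
The inverse is given by the binomial series, which terminates on polynomials. The real input $u=(\mathsf S-\lambda)^m(\mathsf S-\bar\lambda)^m\eta$ and the coordinates $\zeta_j=\jmath(\mathsf S-\lambda)^j(\mathsf S-\bar\lambda)^m\eta$ solve (3). Explicitly,
$$\zeta_j=\jmath\lambda^t(\lambda\nabla)^j(\omega+\lambda\nabla)^mF+\jmath\bar\lambda^t(-\omega+\bar\lambda\nabla)^j(\bar\lambda\nabla)^m\bar F.\tag{19}$$
The state vanishes for $t\le t_0$, and the input vanishes for $t<t_0$. For $t\ge t_0+H$ we have $F=\tilde P$. Then (19) equals $\lambda^{t+j}\nabla^jP$, and $u=0$. This proves part 1.

For part 2, the binomial series gives $|\nabla^i\tilde P|\le V\mu^i(2\sigma-\mu)^{-m}$ on the interval. The product rule
$$\nabla^iF(t)=\sum_l\binom il\nabla^l\tilde P(t)\,\nabla^{i-l}\chi(t+l)$$
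then gives $|\nabla^iF|\le V(2\mu)^i(2\sigma-\mu)^{-m}$ for $i\le2m$. By (19),
$$|\zeta_j|\le V(2\mu)^j\Big(\frac{2\sigma+2\mu}{2\sigma-\mu}\Big)^m+V(2\sigma+2\mu)^j\Big(\frac{2\mu}{2\sigma-\mu}\Big)^m.$$
Since $\mu\le2\sigma/7$, the first term is at most $Ve^{2\mu m/\sigma}$ and the second is at most $V3^{j-m}$. $\blacksquare$

*Proof of Lemma 4.1.* The polynomial (4) factors as $P(t)=\binom tjR(t)$, with $\deg R<k$ and $|R(j)|=|\zeta_j|$. Put $Y=\max_{t\le T}|y^\xi(t)|$ and $z(t)=\operatorname{Re}(\lambda^tR(t))$. Then $|z(t)|\le Y/\binom{T_0}j$ for $T_0\le t\le T$.

Expand the identity
$$1=(\lambda-\bar\lambda)^{1-2k}\big[(\mathsf S-\bar\lambda)-(\mathsf S-\lambda)\big]^{2k-1}$$
by the binomial theorem. Let $\Phi$ collect the terms divisible by $(\mathsf S-\bar\lambda)^k$. The remaining terms are divisible by $(\mathsf S-\lambda)^k$. Hence $\Phi$ fixes $\lambda^tR$ and annihilates its conjugate, so $\lambda^tR=2\Phi z$.

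The polynomial $2\Phi$ has degree less than $2k$. The moduli of its coefficients sum to at most $(2/\sigma)^{2k-1}$. Therefore
$$|R(T_0+qr)|\le\Big(\frac4{\sigma^2}\Big)^k\frac Y{\binom{T_0}j},\qquad0\le r<k.$$
Now evaluate $R(j)$ by Lagrange interpolation at these $k$ nodes. The moduli of the weights sum to at most
$$\sum_{r=0}^{k-1}\frac{(T/q)^{k-1}}{r!\,(k-1-r)!}=\frac{(2T/q)^{k-1}}{(k-1)!}\le\Big(\frac{2eT}{qk}\Big)^k.$$
This proves the inequality. The estimate of $\Gamma$ follows from $T/(qk)=O(\ell)$ and $k=O(m/\ell)$. $\blacksquare$

*Proof of Lemma 5.1.* We use the inequality of Boyd and Doyle [17]: for a stable scalar discrete-time system of order at most $m$, the $\ell_1$ norm of the impulse response is at most $2m+1$ times the $H_\infty$ norm. By (16),
$$c_i=\frac{a^m}{B(\mathsf S^{-1})}\,\frac{(1-\mathsf S^{-1})^mF_i}{\tau^m}+\frac{(1-\mathsf S^{-1})^m}{B(\mathsf S^{-1})}\,\frac{\hat F_i-F_i}{E_0}.$$
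Both filters have $H_\infty$ norm at most $\Omega$, by (15). Both of their inputs are bounded by one; for the first, this follows from $|\nabla^mf_i|\le1$. Thus $|c_i|\le2(2m+1)\Omega$. The logarithm of the number of possible sums is therefore at most $2\ln\Omega+O(\ln m)$.

The functions $\ln|B|$ and $\ln|1-z|$ have mean zero on the unit circle. So (15) gives
$$0\le2\ln\Omega\le\ln2+\frac m\pi\int_{-\pi}^{\pi}\Big(\ln\frac a{|1-e^{\jmath\phi}|}\Big)^+d\phi=\ln2+\frac{2ma}\pi\big(1+O(a^2)\big).$$
Here $2ma/\pi=(1-1/\ell)\,n\ln K$ and $a^2=O(\ell^{-2})$. The margin $n\ln K/\ell$ is of order $m/\ell^2$ and exceeds all the error terms. $\blacksquare$

*Proof of Lemma 5.2.* We use two inequalities for polynomials of degree at most $m$.

- Coppersmith and Rivlin [18]: a real polynomial bounded by one at $W+1$ equally spaced points, where $W\ge m$, is bounded by $C_1e^{C_2m^2/W}$ on the interval they span. The constants are absolute.
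- Bernstein's classical growth estimate: a polynomial bounded by one on an interval of length $L$ is bounded by $e^{O(m\sqrt{r/L})}$ at complex points within distance $r\le L$ of that interval.

Drop the index $i$ and fix $k\ge0$. Let $\mathcal T(t)=\sum_{j<m}\nabla^jf(kH)\binom{t-kH}j$. Repeated summation of $|\nabla^mf|\le1$ gives, for all integers $t$ and $0\le j\le m$,
$$|\nabla^j(f-\mathcal T)(t)|\le\Big|\binom{t-kH}{m-j}\Big|.\tag{20}$$

Let $k'\in\{k-1,k\}$. The nodes used for $P_{k'}$ lie within $2H+(W+1)\tau=O(m\rho/\sqrt\ell)$ of $kH$. By (20), $|f-\mathcal T|\le(O(\rho/\sqrt\ell))^m\le E_0$ at these nodes. So $P_{k'}-\mathcal T$ is the least squares fit of data bounded by $2E_0$. Its values at the nodes are at most $2E_0\sqrt{W+1}$ in modulus.

Apply the first inequality to its real and imaginary parts. Then apply the second with $L=W\tau$ and $r=O(H)$, so that $r/L=O(\ell^{3/2}/\rho)$. We obtain
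$$|P_{k'}(z)-\mathcal T(z)|\le V:=E_0e^{O(m/\sqrt\ell)},\qquad|z-kH|\le3H.$$
A $j$-th difference at $t$ is an average of the $j$-th derivative over $[t,t+j]$. For $kH\le t\le(k+1)H$ and $j<m$, Cauchy's estimate therefore gives
$$|\nabla^j(P_{k'}-\mathcal T)(t)|\le j!\,H^{-j}V\le V\mu^j.\tag{21}$$
Higher differences vanish.

Since $P_{-1}=0$, the response $\mathsf R[\hat F]$ on this interval equals $X[P_{k-1}]$ plus the response of Lemma 3.3 for $P_k-P_{k-1}$. By (21), the latter has norm at most $4Ve^{2\mu m/\sigma}$. By (20) and (21),
$$\|X[P_{k-1}]-X[f]\|\le V+\binom Hm\le V+(2eh)^m\le V+E_0.$$
Adding the two bounds proves the lemma. $\blacksquare$
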